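# Embedding neighborhoods of $k$-dimensional subspaces into $\ell_q^m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $2<q<\infty$, $0<r\le 1/2$ and $D\ge2$. Let $m$ be the least dimension such that, for any $p$ subspaces of dimension at most $k$ in a Euclidean space, some linear map into $\ell_q^m$ has distortion at most $D$ on all directions within distance $r$ of these subspaces. With $s=1+r^2p$, we construct examples which show that
$$m\ge c_q\Big(sk+\frac{sk^{q/2}}{D^q}+\frac1{D^q}\min\Big\{\frac{sk}{D^q},\frac{sk^{q/2}}{D^{2q}}\Big\}^{q/2}\Big).$$
We prove that this bound is attained up to a power of $\ln(3pk)$, and up to a constant when $r$ is fixed. For fixed $D$ the Gaussian estimate of Dmitriyuk and Gordon turns out to have the right order. For large $D$ it can be improved polynomially: for $p$ lines, fixed $r$ and $m\ge C_qp$, the optimal distortion has the order of the $(q+1)$th root of the Gaussian estimate $\max\{1,\sqrt p/m^{1/q}\}$.

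2020 *Mathematics Subject Classification*: 46B07, 46B09, 46B85.
*Key words and phrases*: dimension reduction, unions of subspaces, Euclidean sections, factorization of operators.

**1. Introduction.** Dmitriyuk and Gordon [4] extended the Johnson–Lindenstrauss lemma [12] to finite families of subspaces and to arbitrary normed targets. Their maps also handle every subspace close to one of the given ones.

To state this, let $W_1,\dots,W_p\subset\ell_2^n$ be nonzero linear subspaces of dimension at most $k$, with orthogonal projections $P_l$. For $0<r\le1/2$ put
$$S_r=\{x\in S^{n-1}: d(x,W_l\cap S^{n-1})\le r\text{ for some }l\}.$$
Thus a unit vector $x$ lies in $S_r$ exactly when $\max_l\|P_lx\|_2\ge1-r^2/2$. A linear map $H:\ell_2^n\to Y$ has *distortion at most $D$ on $S_r$* if, after rescaling,
$$1\le\|Hx\|_Y\le D\qquad(x\in S_r).\tag{1}$$

Throughout, $2<q<\infty$. Unless stated otherwise, $c,C,C_1,\dots$ and the constants implicit in $\asymp$ depend only on $q$. Theorem 2.3 and Proposition 2.5 of [4] give the following, by means of a Gaussian matrix.

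THEOREM 1.1 ([4]). *Let $D\ge3/2$ and $w^2=k+\ln p+r^2n$. There is a linear map into $\ell_q^m$, with $m\le C(w^2+(w/D)^q)$, which has distortion at most $D$ on $S_r$.*

For $D\ge2$ one may replace $n$ by $\min\{n,pk\}$. Indeed, the orthogonal projection onto $\sum_lW_l$ maps $S_r$ into the cone over $S_r$, and has distortion at most $8/7$ on it.

For a single subspace, the optimal dimension is classical [3, 5, 8]. For finite sets and Euclidean targets it is known by the work of Larsen and Nelson [13], Alon and Klartag [1] and Jain [11]; there a map adapted to the set gains at most a logarithmic factor over the Gaussian and trivial bounds. These results, and the tightness statements in [4], do not address the term $r^2n$. We determine how far this term can be improved.

Let $m_q(p,k,r,D)$ be the least $m$ such that for every $n$ and all $W_1,\dots,W_p$ as above there is a linear map into $\ell_q^m$ satisfying (1). Put
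$$\delta=\min\Big\{\frac{k}{D^q},\frac{k^{q/2}}{D^{2q}}\Big\},\qquad M(s,k,D)=sk+\frac{sk^{q/2}+(s\delta)^{q/2}}{D^q}.$$
For $D,t\ge1$ we have
$$M(s,k,D)\le t^{q(q+1)}M(s,k,tD),\qquad (sk)^{q/2}\le D^{q(q+1)}M(s,k,D).\tag{2}$$

THEOREM 1.2. *Let $p,k\ge1$, $0<r\le1/2$ and $D\ge2$.*

(i) $m_q(p,k,r,D)\ge cM(1+r^2p,k,D)$, *and this is witnessed by subspaces of $\ell_2^{pk}$.*

(ii) $m_q(p,k,r,D)\le CM(p,k,D)$.

(iii) $m_q(p,k,r,D)\le C\ln^C(3pk)\,M(1+r^2p,k,D)$.

Part (i) is proved in Section 2. Its main example consists of subspaces of sparse vectors, supported on the blocks of a few random partitions of the coordinates. Parts (ii) and (iii) are proved in Section 3, using maps adapted to the subspaces. Section 4 contains two simpler lower bounds for arbitrary normed targets.

REMARK 1.3. The lower bound also holds for nonlinear maps. Suppose that $\|x-y\|_2\le\|F(x)-F(y)\|_q\le D\|x-y\|_2$ whenever $x-y$ lies in the cone over $S_r$. This cone has interior points, so $F$ is Lipschitz on $\ell_2^n$. Its derivative at any point of differentiability satisfies (1).

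For bounded distortion, Theorem 1.1 cannot be improved beyond the trivial reductions.

COROLLARY 1.4. *Fix $D\ge2$, and let $1\le k\le n$ and $0<r\le1/2$. The least $m$ which suffices for all families of $p$ subspaces of $\ell_2^n$ of dimension at most $k$ is, up to constants depending on $q$ and $D$,*
$$\min\big\{n,\ k+\ln p+r^2\min\{n,pk\}\big\}^{q/2}.$$

*Proof.* For the upper bound apply Theorem 1.1, either to the given family or to the single subspace $\ell_2^n$.

Theorem 1.2(i) with $\min\{p,\lfloor n/k\rfloor\}$ subspaces, together with (2), gives the lower bound $(k+r^2\min\{n,pk\})^{q/2}$. Next let $d=\min\{n,\lfloor\ln p/\ln(12D)\rfloor\}$. If $d\ge1$, then $S^{d-1}$ has a $1/(4D)$-net of at most $p$ points. A map satisfying (1) on this net embeds $\ell_2^d$ with distortion at most $4D$. By (4) below, $m\ge cd^{q/2}/D^q$. ∎

For large distortion the situation is already different for lines.

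COROLLARY 1.5. *Let $m\ge Cp$ and $D_0=\max\{1,\sqrt p/m^{1/q}\}$.*

(i) *Fix $0<r\le1/2$. In the worst case over all families of $p$ lines, the least distortion on $S_r$ of a linear map into $\ell_q^m$ is $D_0^{1/(q+1)}$, up to constants depending on $q$ and $r$.*

(ii) *Every operator $u:\ell_2^n\to\ell_\infty^p$ factors through $\ell_q^m$ as $u=vH$ with $\|v\|\,\|H\|\le CD_0^{1/(q+1)}\|u\|$. For $n\ge p$ this is optimal up to the constant.*

Theorem 1.1 gives distortion of order $D_0$ here. For example, if $q=4$ and $m$ is a large fixed multiple of $p$, it gives $p^{1/4}$, while the true order is $p^{1/20}$.

*Proof.* Part (i) follows from Theorem 1.2(i), (ii), since $M(s,1,D)\asymp s+s^{q/2}D^{-q(q+1)}$.

For (ii), apply Theorem 3.3 below to the lines spanned by the rows of $u$. This gives $\|uy\|_\infty\le\|u\|\,\|Hy\|_q$, and the Hahn–Banach theorem provides $v$. Conversely, if the rows of $u$ are unit vectors and $u=vH$, then $H$ has distortion at most $\frac87\|v\|\,\|H\|$ on the corresponding set $S_{1/2}$. ∎

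By Corollary 1.4 some logarithmic factor is needed in Theorem 1.2(iii). We do not determine its exact form when $r\to0$ and $D\to\infty$ together.

**2. Subspaces whose neighborhoods are hard to embed.** We start with notation and two elementary estimates. Put $T=D^q$. A prime denotes the conjugate exponent, and $g$ is a standard Gaussian vector. For $u:\ell_2^N\to Y$ put $\ell(u)=\mathbb E\|ug\|_Y$.

If $x\in W_l$ and $\|y\|_2\le\frac r2\|x\|_2$, then $x\pm y$ lie in the cone over $S_r$. Subtracting their images, we see that (1) implies
$$\|H\|\le3D/r.\tag{3}$$

Now let $H:\ell_2^n\to\ell_q^m$ have rows $f_1,\dots,f_m$. If $B$ is an operator between Euclidean spaces and $\|Hx\|_q\ge\|x\|_2$ on the range of $B^*$, then
$$\|B\|_{\rm HS}^q\le\mathbb E\|B^*g\|_2^q\le\mathbb E\|HB^*g\|_q^q\le C\sum_{j=1}^m\|Bf_j\|_2^q.\tag{4}$$

In particular, a map which shrinks no vector of $\ell_2^K$ has $\sum_j\|f_j\|_2^q\ge cK^{q/2}$. The first lemma shows that a few subspaces already force this.

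LEMMA 2.1. *Let $K\ge k$ and $L=\lceil(K/k)^{q/2}\rceil$. There are $L$ subspaces of $\ell_2^K$ of dimension at most $k$ such that the rows of any $H:\ell_2^K\to\ell_q^m$ with $\|Hx\|_q\ge\|x\|_2$ on their union satisfy $\sum_j\|f_j\|_2^q\ge cK^{q/2}$.*

*Proof.* Let $G_1,\dots,G_L$ be independent $k\times K$ standard Gaussian matrices, and put
$$\alpha=\max_{\|f\|_2=1}\Big(\sum_l\|G_lf\|_2^q\Big)^{1/q},\qquad\beta=\Big(\sum_l\|G_l\|_{\rm HS}^q\Big)^{1/q}.$$
The Chevet–Gordon inequality (see [4, (6)]) says that $\mathbb E\|uG\|\le\ell(u)+\|u\|\sqrt K$ for a standard Gaussian matrix $G$ with $K$ columns. Taking for $u$ the formal identity $\ell_2^{Lk}\to\ell_q^L(\ell_2^k)$, we get
$$\mathbb E\alpha\le CL^{1/q}\sqrt k+\sqrt K\le C\sqrt K.$$
By Jensen's inequality, $\mathbb E\beta\ge cL^{1/q}\sqrt{kK}\ge cK$. Hence some realization has $\beta\ge c\sqrt K\alpha>0$. Take the ranges of the $G_l^*$ as the subspaces. Summing (4) over $l$ gives $\beta^q\le C\alpha^q\sum_j\|f_j\|_2^q$. ∎

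Rosenthal's inequality [17] estimates the average of $\|f|_\beta\|_2^q$ over all sets $\beta$ of $K$ coordinates. We need a version involving very few sets. The proof follows the scheme of Kahn and Szemerédi [6].

LEMMA 2.2. *Let $K,\Delta,\nu$ be positive integers. There are $\Delta$ partitions of $\{1,\dots,K\nu\}$ into blocks of size $K$ such that for every $f\in\mathbb R^{K\nu}$,*
$$\sum_\beta\|f|_\beta\|_2^q\le C(K^{q/2-1}+\Delta)\|f\|_q^q+C\Delta\nu^{1-q/2}\|f\|_2^q,$$
*where the sum runs over all $\Delta\nu$ blocks, counted with multiplicity.*

*Proof.* Write $[N]=\{1,\dots,N\}$ and index the coordinates by $[K]\times[\nu]$. Take independent uniform permutations $\pi_{t,b}$ of $[\nu]$, for $t\in[\Delta]$ and $b\in[K]$. The $t$th partition consists of the blocks $\{(b,\pi_{t,b}(u)):b\in[K]\}$, $u\in[\nu]$.

Fix $i\ge1$ block labels $(t,u)$ and $j\ge1$ coordinates, and let $X$ count the incidences between them. Then $X$ is a sum of independent hypergeometric variables, with mean $\mu=ij/\nu$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable [10, Theorem 4]. Therefore
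$$\Pr(X\ge x)\le(e\mu/x)^x\le\exp\big(-\tfrac12x\ln(x/\mu)\big)\qquad(x\ge e^2\mu).$$
Put $E=i\ln(e\Delta\nu/i)+j\ln(eK\nu/j)\ge i+j$. There are at most $e^E$ choices of the two sets, and $\sum_{i,j\ge1}e^{-i-j}<1$. So we can fix the permutations so that for every choice, either $X<e^2\mu$ or $X\ln(X/\mu)\le4E$.

We claim that then always
$$X\le e^2\frac{ij}\nu+Cj\ln\Big(1+\frac{Ki}j\Big)+Ci\ln\Big(1+\frac{\Delta j}i\Big).\tag{5}$$
Note that $X\le Ki$ and $X\le\Delta j$. We may assume $X\ge e^2\mu$. By the symmetry $(i,\Delta)\leftrightarrow(j,K)$ we may also assume $X\ln(X/\mu)\le8j\ln(eK\nu/j)$.

If $X\le j$, then $X\le\min\{j,Ki\}\le2j\ln(1+Ki/j)$. If $X>j$, then $Ki>j$ and $\ln(X/\mu)\ge\max\{1,\ln(\nu/i)\}$. Since $\ln(eK\nu/j)=\ln(\nu/i)+\ln(eKi/j)$, we obtain $X\le8j(2+\ln(Ki/j))$. This proves (5).

Put $\sigma=q/2$, and let $h$ be the vector of squared coordinates of $f$. Let $\lambda$ be any nonnegative vector indexed by the blocks. Arrange the entries of each vector in decreasing order, denoted by a star, and group together the ranks in $[2^a,2^{a+1})$. The sequences $u_a=2^{a/\sigma'}\lambda^*_{2^a}$ and $v_b=2^{b/\sigma}h^*_{2^b}$ satisfy $\|u\|_{\sigma'}\le2\|\lambda\|_{\sigma'}$ and $\|v\|_\sigma\le2\|h\|_\sigma$. The right side of (5) increases in $i$ and $j$, so
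$$\sum_\beta\lambda_\beta\|f|_\beta\|_2^2\le\frac C\nu\|\lambda\|_1\|h\|_1+C\sum_{a,b}u_av_b\,\kappa(a-b),$$
where
$$\kappa(d)=2^{-d/\sigma'}\ln(1+K2^d)+2^{d/\sigma}\ln(1+\Delta2^{-d}).$$
We have $\sum_{d\in\mathbb Z}\kappa(d)\le C(K^{1/\sigma'}+\Delta^{1/\sigma})$ and $\|\lambda\|_1\le(\Delta\nu)^{1/\sigma}\|\lambda\|_{\sigma'}$. Young's convolution inequality and duality give
$$\Big(\sum_\beta\|f|_\beta\|_2^{2\sigma}\Big)^{1/\sigma}\le C\frac{(\Delta\nu)^{1/\sigma}}\nu\|h\|_1+C(K^{1/\sigma'}+\Delta^{1/\sigma})\|h\|_\sigma.$$
Raising this to the power $\sigma$ proves the lemma. ∎

*Proof of Theorem 1.2(i).* First take $p$ mutually orthogonal $k$-dimensional coordinate subspaces of $\ell_2^{pk}$, and let $H$ satisfy (1). Clearly $m\ge k$. Every basis vector is at distance at least $r/2$ from $\ker H$. Taking the trace of the projection onto $(\ker H)^\perp$ gives $m\ge r^2pk/4$.

By (4), $\sum_j\|P_lf_j\|_2^q\ge ck^{q/2}$ for each $l$, while $\|P_lf_j\|_2\le D$. Hence $m\ge ck^{q/2}/T$. Summing over $l$ and using (3), we also get
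$$cpk^{q/2}\le D^{q-2}\sum_j\|f_j\|_2^2\le9mT/r^2.$$
Altogether,
$$m\ge c(1+r^2p)(k+k^{q/2}/T).\tag{6}$$

Since $\delta\le k$, it remains to find a family requiring $m\ge c(r^2p\delta)^{q/2}/T$. Let $A\ge1$ be a large constant depending only on $q$. Let $K$ be the least integer with $K\ge k$ and $K^{q/2-1}\ge AT$, and put
$$\Delta=\lceil AT\rceil,\qquad L=\lceil(K/k)^{q/2}\rceil,\qquad\nu=\Big\lfloor\frac p{2\Delta L}\Big\rfloor.$$
Then $K^{q/2-1}\asymp\max\{k^{q/2-1},T\}$, and so
$$\frac K{\Delta L}\asymp\frac{k^{q/2}}{TK^{q/2-1}}\asymp\delta.$$
If $\nu=0$, then $p\delta\le CK$. Hence $(r^2p\delta)^{q/2}\le Cr^2p\delta K^{q/2-1}\le Cr^2pk^{q/2}$, and (6) suffices.

Assume $\nu\ge1$ and put $n=K\nu$, so that $n\asymp p\delta$ and $n\le pk$. For each block $\beta$ of Lemma 2.2, place in $\mathbb R^\beta$ the $L$ subspaces of Lemma 2.1. Add $\nu\lceil K/k\rceil\le\nu L$ coordinate subspaces of dimension at most $k$ whose union contains all the basis vectors. In total there are at most $2\Delta\nu L\le p$ subspaces.

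If $H$ satisfies (1) for this family, then
$$\sum_j\|f_j\|_q^q=\sum_{i=1}^n\|He_i\|_q^q\le nT,\qquad\|f_j\|_2\le3D/r.$$
Lemmas 2.1 and 2.2 now give
$$c\Delta\nu K^{q/2}\le\sum_j\sum_\beta\|f_j|_\beta\|_2^q\le C(K^{q/2-1}+\Delta)nT+C\Delta\nu^{1-q/2}\frac{mT}{r^q},$$
with constants independent of $A$. Dividing by $\Delta\nu K^{q/2}$, we obtain
$$c\le\frac{2C}A+\frac{CmT}{(r^2n)^{q/2}}.$$
Choosing $A\ge4C/c$ completes the proof. ∎

**3. Embedding the neighborhoods into $\ell_q^m$.** Fix contractions $A_l:\ell_2^n\to\ell_2^k$ with $\|A_ly\|_2=\|P_ly\|_2$. The natural map $y\mapsto(A_ly)_l$ into $\ell_q^p(\ell_2^k)$ may have large norm, because a single direction can be correlated with many of the $W_l$. We extract such directions one at a time, by an energy decrement argument in the spirit of [7].

LEMMA 3.1. *Let $D\ge1$ and $T=D^q$. There are unit vectors $z_1,\dots,z_N$ with $N\le pk/T$, contractions $B_l:\ell_2^n\to\ell_2^k$ and $\Phi_l:\ell_2^N\to\ell_2^k$, and a subspace $F_0$ of dimension at most $p\delta$ such that, with $Zy=(\langle y,z_t\rangle)_{t\le N}$:*

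(a) $A_l=B_l+\Phi_lZ$ *for all $l$;*

(b) $\sum_l\|B_ly\|_2^q\le T\|y\|_2^q$ *for all $y$;*

(c) $\|\Phi_l\alpha\|_2\le k^{1/2-1/q}\|\alpha\|_q$ *for all $l$ and $\alpha$;*

(d) $\|Zy\|_q^q\le\|Zy\|_2^2\le Tk^{1-q/2}$ *for all $y\in F_0^\perp$ with $\|y\|_2\le1$.*

*Proof.* Start with $B_l=A_l$. As long as (b) fails, choose a unit vector $z_t$ violating it, and put
$$b_{lt}=B_lz_t,\qquad\theta_{lt}=\|b_{lt}\|_2^{q-2}\le1.$$
Replace each $B_l$ by the contraction $B_l(I-\theta_{lt}z_tz_t^*)=B_l-\theta_{lt}b_{lt}z_t^*$. This decreases $B_lB_l^*$ by $(2\theta_{lt}-\theta_{lt}^2)b_{lt}b_{lt}^*$. Hence at every stage
$$\sum_t\theta_{lt}b_{lt}b_{lt}^*\preceq I_k,\qquad\text{and so}\qquad\sum_t\|b_{lt}\|_2^q\le k.$$
Each step adds more than $T$ to $\sum_{l,t}\|b_{lt}\|_2^q$. Thus the process stops after $N\le pk/T$ steps, and then (b) holds.

Define $\Phi_l\alpha=\sum_t\theta_{lt}\alpha_tb_{lt}$, which gives (a). The last display and Hölder's inequality yield
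$$\|\Phi_l\alpha\|_2^2\le\sum_t\theta_{lt}\alpha_t^2\le\min\{\|\alpha\|_2^2,\ k^{1-2/q}\|\alpha\|_q^2\}.$$
So $\Phi_l$ is a contraction and (c) holds.

Let $F_0$ be spanned by the eigenvectors of $Z^*Z$ with eigenvalues above $Tk^{1-q/2}$. The rank and the trace of $Z^*Z$ are at most $N$, so $\dim F_0\le N\min\{1,k^{q/2-1}/T\}\le p\delta$. Since $\|Zy\|_\infty\le\|y\|_2$, (d) follows. ∎

The next lemma is a truncated variant of an estimate of Guédon and Rudelson [9]. The standard tools in its proof can be found in [14].

LEMMA 3.2. *Let $Q_1,\dots,Q_p$ be symmetric operators on $\ell_2^n$, and put $\mathcal K=\{Q_ly:l\le p,\ \|y\|_2\le1\}$. Let $f_1,\dots,f_N$ be independent random vectors with $\|Q_lf_j\|_2\le\rho$ for all $l,j$. For $\tau>0$ put $\psi(t)=\min\{|t|,\tau\}^q$. Then*
$$\mathbb E\max_{y\in\mathcal K}\sum_j\psi(\langle f_j,y\rangle)\le2\max_{y\in\mathcal K}\sum_j\mathbb E|\langle f_j,y\rangle|^q+C\tau^{q-2}\rho^2\ln^3(3pN).$$

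*Proof.* Denote the maximum on the left by $\Xi$ and the one on the right by $\Xi_0$. Fix the $f_j$, and let $U=\{(\langle f_j,y\rangle)_j:y\in\mathcal K\}\subset[-\rho,\rho]^N$. For $t\le\rho$, the logarithm of the covering number of $U$ by $\ell_\infty$-balls of radius $t$ is at most
$$\min\{C\rho^2t^{-2}\ln(3pN),\ N\ln(3\rho/t)\}.$$
The first bound is the dual Sudakov inequality applied for each $l$, and the second comes from a grid. Splitting at $t=\rho/N$, we see that the entropy integral of $U$ is at most $C\rho\ln^{3/2}(3pN)$.

For $u,v\in U$ we have
$$\sum_j(\psi(u_j)-\psi(v_j))^2\le2q^2\tau^{q-2}\,\Xi\,\|u-v\|_\infty^2.$$
Symmetrization and Dudley's inequality therefore give
$$\mathbb E\Xi\le\Xi_0+C\big(\tau^{q-2}\rho^2\ln^3(3pN)\,\mathbb E\Xi\big)^{1/2},$$
and the lemma follows. ∎

THEOREM 3.3. *For every $D\ge1$ there is a linear map $H:\ell_2^n\to\ell_q^m$ with $m\le CM(p,k,D)$ such that for all $y\in\ell_2^n$,*
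$$\max_l\|P_ly\|_2\le\|Hy\|_q\le C_1D\|y\|_2.$$

*Proof.* Apply Lemma 3.1. We first construct a map $H_2$ with at most $CM(p,k,D)$ rows such that
$$\max_l\|B_ly\|_2\le\|H_2y\|_q\le CD\|y\|_2.\tag{7}$$
By Theorem 1.1 there is a map $J$ on $\ell_2^k$ with at most $Ck^{q/2}$ rows and $\|x\|_2\le\|Jx\|_q\le2\|x\|_2$. If $p^{q/2-1}\ge T^{q+1}$, then $pk^{q/2}\le M(p,k,D)$ by (2), and we take $H_2y=(JB_ly)_l$.

Otherwise $p\le T^C$. Put $m_0=\lceil C_0(k+k^{q/2}/T)\rceil$, and let $E_1,\dots,E_p$ be independent $m_0\times k$ matrices of independent random signs. Call $l$ *good* if $\|E_lx\|_2\ge\frac12\sqrt{m_0}\|x\|_2$ for all $x$. For such $l$, Hölder's inequality gives $\|E_lx\|_q\ge\frac12m_0^{1/q}\|x\|_2$. If $C_0$ is large, each $l$ is good with probability at least $1-e^{-k}$ (see [15] or [4, Theorem 3.2]). So with probability at least $3/4$, at most $4pe^{-k}$ indices are not good.

Let $f_1,\dots,f_{pm_0}$ be the rows of all the matrices $E_lB_l$. They are independent and have norm at most $\sqrt k$. By Khintchine's inequality and (b), $\sum_j\mathbb E|\langle f_j,y\rangle|^q\le Cm_0T$ for $\|y\|_2\le1$.

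Put $\lambda=\ln(3pm_0)$ and $\tau=2(k\lambda)^{1/4}$. Lemma 3.2 for the Euclidean ball shows that with probability at least $3/4$,
$$\max_{\|y\|_2\le1}\sum_j\min\{|\langle f_j,y\rangle|,\tau\}^q\le Cm_0T+Ck^{(q+2)/4}\lambda^{(q+10)/4}\le Cm_0T.\tag{8}$$
The last step uses $k^{q/2}\le m_0T$, $(q+2)/4<q/2$ and $\lambda\le C\ln(2m_0T)$.

To control the coordinates above $\tau$, condition on $f_i$ and apply Hoeffding's inequality to $\langle f_i,f_j\rangle$. By a union bound, with probability at least $8/9$ we have $|\langle f_i,f_j\rangle|\le2\sqrt{k\lambda}=\tau^2/2$ for all $i\ne j$. Fix a realization for which all three events occur.

For $\|y\|_2\le1$ put $u_j=\langle f_j,y\rangle$, $I=\{j:|u_j|>\tau\}$ and $V=\sum_{j\in I}u_j^2$. Then
$$V^2\le\Big\|\sum_{j\in I}u_jf_j\Big\|_2^2\le kV+\frac{\tau^2}2\Big(\sum_{j\in I}|u_j|\Big)^2\le kV+\frac{V^2}2.$$
Thus $V\le2k$ and $\sum_{j\in I}|u_j|^q\le(2k)^{q/2}$. Together with (8) this gives $\sum_j|u_j|^q\le Cm_0T$.

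Let $H_2$ consist of the blocks $2m_0^{-1/q}E_lB_l$ for good $l$ and $JB_l$ for the other $l$. It satisfies (7), and has at most $pm_0+Cpe^{-k}k^{q/2}\le CM(p,k,D)$ rows.

Finally, put $d=\dim F_0\le p\delta$. Theorem 1.1, applied to the whole space $F_0$, gives a map $H_1$ with $\|x\|_2\le\|H_1x\|_q\le2D\|x\|_2$ on $F_0$ and with at most $C(d+d^{q/2}/T)$ rows. For $y=x+y'$ with $x\in F_0$ and $y'\in F_0^\perp$, put
$$Hy=3\big(H_1x,\ H_2y',\ k^{1/2-1/q}Zy'\big).$$
This map has at most $CM(p,k,D)$ rows, and its norm is at most $C_1D$ by (7) and (d). By (a) and (c),
$$\|P_ly\|_2\le\|x\|_2+\|B_ly'\|_2+k^{1/2-1/q}\|Zy'\|_q\le\|Hy\|_q.\qquad∎$$

*Proof of Theorem 1.2(ii).* On $S_r$ we have $\max_l\|P_ly\|_2\ge7/8$. If $D\ge2C_1$, apply Theorem 3.3 with $D/(2C_1)$ and use (2). If $2\le D<2C_1$, Theorem 1.1 and (2) give $m\le C(pk)^{q/2}\le CM(p,k,D)$. ∎

**3.1.** *On neighborhoods of small radius.* When $r$ is small, one row can serve about $r^{-2}$ subspaces at once. We use two known inequalities. If $X_j$ are independent centered vectors in a Hilbert space, with $\|X_j\|\le b$ and $\sum_j\mathbb E\|X_j\|^2\le\sigma^2$, then (see [16])
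$$\Pr\Big(\Big\|\sum_jX_j\Big\|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sigma^2+bt}\Big).\tag{9}$$
If $X$ is a sum of independent centered $d_1\times d_2$ matrices $X_j$, and $v=\max\{\|\mathbb EXX^*\|,\|\mathbb EX^*X\|\}$, then (see [18])
$$\mathbb E\|X\|\le C\sqrt{v\ln(d_1+d_2)}+C\ln(d_1+d_2)\big(\mathbb E\max_j\|X_j\|^2\big)^{1/2}.\tag{10}$$

*Proof of Theorem 1.2(iii).* By (ii) we may assume $r\le1/16$. Put $s=\lceil r^2p\rceil$ and $\Lambda=\ln(3pk)$. We shall construct, for $n\le pk$ and every $D\ge2$, a map with distortion at most $C_2\Lambda D$ on $S_r$ and with at most $C\Lambda^CM(s,k,D)$ rows.

This is enough. If $D\ge4C_2\Lambda$, project onto $\sum_lW_l$, apply the construction with $D/(2C_2\Lambda)$, and use (2). For smaller $D$, Theorem 1.1 and (2) already give (iii).

*Step 1: the Gaussian part.* Apply Lemma 3.1. The operator $\Sigma=\sum_lB_l^*B_l+TZ^*Z$ has trace at most $2pk$. Let $F$ be spanned by $F_0$ and the eigenvectors of $\Sigma$ with eigenvalues above $s^{1-2/q}$. Let $P_F$ be the orthogonal projection onto $F$, and put $\Pi=I-P_F$. Then
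$$r^2\dim F\le s\delta+2ks^{2/q}.$$
Apply Theorem 1.1 in $F$, with radius $8r$, to the nonzero subspaces among the $P_FW_l$. We get a map $H_1$, normalized as in (1), with at most $C\Lambda^{q/2}M(s,k,D)$ rows. If there are no such subspaces, take $H_1=0$.

Write $y\in S_r$ as $x+u$, where $x\in W_l$ is a unit vector and $\|u\|_2\le r$. By (3), $\|H_1P_Fy\|_q\le2D$. If $\|P_Fy\|_2\ge1/2$, then $\|P_Fu\|_2\le4r\|P_Fx\|_2$, and hence $\|H_1P_Fy\|_q\ge1/2$. Otherwise $\|P_l\Pi y\|_2\ge3/8$.

It therefore suffices to find $H_2$ such that for each $l$ and each unit vector $y$ within distance $r$ of $W_l\cap S^{n-1}$,
$$\|P_l\Pi y\|_2\le C\|H_2y\|_q+\tfrac18,\qquad\|H_2y\|_q\le C\Lambda D.\tag{11}$$
The required map is then $(H_1P_F,H_2)$.

*Step 2: one random row.* Put $R=\min\{T,s\}$. By (d) and the choice of $F$, we have $\|Z\Pi\|_{2\to2}^2\le R$. Take the following independent variables:

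- $\xi_i\in\{0,1\}$ with mean $1/s$, for $i\le p$;
- uniform sign vectors $\epsilon_i\in\{-1,1\}^k$, for $i\le p$;
- symmetric $\zeta_t\in\{0,\pm1\}$ with $\Pr(\zeta_t\ne0)=R/(sk)$, for $t\le N$.

Define the row $h$ and, for a fixed $l$, an auxiliary vector $a\in\ell_2^k$ by
$$h=\Pi\Big(\sum_i\xi_iB_i^*\epsilon_i+\sqrt k\,R^{-1/q}Z^*\zeta\Big),\qquad a=\xi_l\epsilon_l+\sqrt k\,R^{-1/q'}\Phi_l\zeta.$$
By (a), $\mathbb E\,ah^*=A_l\Pi/s$.

The pair $(a,h)$ is a sum of independent symmetric pairs $(\phi_j,v_j)$, one for each $i$ and one for each $t$, with $\|\phi_j\|_2,\|v_j\|_2\le\sqrt k$. The covariance of $h$ is at most $\Pi\Sigma\Pi/s$. Hence for unit $y$,
$$\mathbb E\langle h,y\rangle^2\le s^{-2/q},\qquad\mathbb E\|h\|_2^2\le2k/r^2.\tag{12}$$
Moreover, for unit vectors $x,y$,
$$\begin{gathered}\sum_j\mathbb E|\langle v_j,y\rangle|^q\le\frac{CT}s,\qquad\mathbb E\langle a,x\rangle^2\le\frac2s,\\ \sum_j\mathbb E|\langle\phi_j,x\rangle|^{q'}\le\frac2s,\qquad\sum_j\mathbb E\|\phi_j\|_2^2\langle v_j,y\rangle^2\le\frac{2k}s.\end{gathered}\tag{13}$$
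Indeed, the terms containing the $\xi_i$ contribute at most $CT/s$, $1/s$, $1/s$ and $k/s$, respectively, where the first bound uses (b). The terms containing the $\zeta_t$ contribute at most
$$\frac{k^{q/2-1}}s\|Z\Pi y\|_q^q,\qquad\frac1s\|\Phi_l^*x\|_2^2,\qquad\frac{k^{q'/2-1}}s\|\Phi_l^*x\|_{q'}^{q'},\qquad\frac k{Rs}\|Z\Pi y\|_2^2.$$
By Lemma 3.1 and the bound on $Z\Pi$, these are at most $T/s$, $1/s$, $1/s$ and $k/s$.

Put $Q_l=P_l+r(I-P_l)$. Every $y$ occurring in (11) equals $Q_ly'$ with $\|y'\|_2\le2$. Let $w$ denote either $a$ or $Q_lh$. By (12) and (13), $\mathbb E\|w\|_2^2\le3k$, so (9) gives
$$\Pr(\|w\|_2>t\sqrt k)\le2e^{-t/7}\qquad(t\ge1).\tag{14}$$
If $(\alpha,\beta)$ is a sum of independent symmetric real pairs $(\alpha_j,\beta_j)$, then expanding the product gives
$$\mathbb E\alpha^2\beta^2\le\sum_j\mathbb E\alpha_j^2\beta_j^2+3\,\mathbb E\alpha^2\,\mathbb E\beta^2.$$
Apply this to the coordinates of $a$ and $w$. Using (12) and (13), we obtain
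$$\big\|\mathbb E\|w\|_2^2\,aa^*\big\|\le Ck/s,\qquad\big\|\mathbb E\|a\|_2^2\,ww^*\big\|\le Ck/s.\tag{15}$$

*Step 3: the first inequality in* (11). Put $m_0=\lceil k+k^{q/2}/T\rceil$, $L=\lceil C_3\Lambda^3\rceil$ and $N_0=Lsm_0$. Take a batch of $N_0$ independent copies $(a_i,h_i)$ of $(a,h)$, and put
$$X_w=\frac s{N_0}\sum_{i\le N_0}(a_iw_i^*-\mathbb E\,aw^*).$$
By (10), (14) and (15), for sufficiently large $C_3$,
$$\mathbb E\|X_w\|\le C\sqrt{\Lambda/L}+C\Lambda\ln^2(3N_0)/L\le1/64.$$

We have $|t|^{q'}\le t^2+\min\{|t|,1\}^{q'}$, and the last function is 2-Lipschitz. Symmetrization and the contraction principle [14] yield
$$\mathbb E\max_{\|x\|_2=1}\frac s{N_0}\sum_i|\langle a_i,x\rangle|^{q'}\le2+\mathbb E\|X_a\|+s\max_{\|x\|_2=1}\mathbb E|\langle a,x\rangle|^{q'}+C\sqrt{\frac{sk}{N_0}}\le C.$$
Here we used $\mathbb E|\langle a,x\rangle|^{q'}\le\sum_j\mathbb E|\langle\phi_j,x\rangle|^{q'}$, which holds by symmetry since $q'\le2$.

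Thus, with probability at least $1/2$, the maximum on the left is at most $C$ and $\|X_{Q_lh}\|\le1/16$. On this event, Hölder's inequality gives, for all $y$ as in (11),
$$\|A_l\Pi y\|_2\le\Big\|\frac s{N_0}\sum_i\langle h_i,y\rangle a_i\Big\|_2+\frac18\le C\Big(\frac s{N_0}\sum_i|\langle h_i,y\rangle|^q\Big)^{1/q}+\frac18.$$

The rows $h_i$ do not depend on $l$. Let $H_2$ consist of the rows $(s/N_0)^{1/q}h_i$ from $\lceil3\Lambda\rceil$ independent batches. It has $N_1\le C\Lambda^4M(s,k,D)$ rows. With probability at least $1-p2^{-3\Lambda}\ge8/9$, every $l$ has a successful batch, and then the first inequality in (11) holds.

*Step 4: the second inequality in* (11). Rosenthal's inequality, (12) and (13) give, for unit $y$,
$$\mathbb E|\langle h,y\rangle|^q\le C\sum_j\mathbb E|\langle v_j,y\rangle|^q+C(\mathbb E\langle h,y\rangle^2)^{q/2}\le CT/s.$$
By (14), with probability at least $9/10$ we have $\|Q_lh_i\|_2\le\rho:=C\Lambda\sqrt k$ for all $l,i$. Replace by zero every $h_i$ violating this bound, and apply Lemma 3.2 with $\tau=\rho$. By Markov's inequality, with probability at least $4/5$ no row is replaced and
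$$\max_l\max_{\|y\|_2\le1}\|H_2Q_ly\|_q^q\le\frac{Cs}{N_0}\Big(\frac{N_1T}s+\Lambda^{q+3}k^{q/2}\Big)\le C\Lambda^qT.$$
So both inequalities in (11) hold with positive probability. ∎

**4. Mappings into arbitrary normed spaces.** Let $\ell(Y)$ be the supremum of $\ell(u)$ over all contractions $u$ from Euclidean spaces into $Y$. In this section the constants are absolute.

For $0<\varepsilon\le1$ and $\ell(Y)\ge C\varepsilon^{-1}\sqrt{k+\ln p}$, the results of [4] give distortion $1+\varepsilon$ on $S_r$ whenever $r\le c\varepsilon\ell(Y)/\sqrt n$. We record two converses. The first is a trace argument related to noise folding in compressed sensing [2].

PROPOSITION 4.1. *Let $Y$ be an $m$-dimensional normed space and let $0<r\le1/2$.*

(i) *Suppose that $\bigcup_lW_l$ contains an orthonormal basis of $\ell_2^n$, and that $H:\ell_2^n\to Y$ satisfies* (1) *with $D=1+\varepsilon$, $0<\varepsilon\le1$. Then $m\ge\frac n5\min\{1,r/\varepsilon\}^2$.*

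(ii) *For all $n,p,k$ there are $p$ subspaces of $\ell_2^n$ of dimension at most $k$ such that* (1) *implies*
$$r\le CD\Big(\frac{\ell(Y)}{\sqrt n}+\sqrt{\frac m{pk}}\Big).$$

*Proof.* (i) Let $e$ be a vector of the basis. Choose $f\in(\ker H)^\perp$ with $\langle f,e\rangle=\|He\|_Y$ and $\langle f,x\rangle\le\|Hx\|_Y$ for all $x$. Write $f=\alpha e+f'$ with $f'\perp e$, so that $\alpha\ge1$, and put $t=\min\{r,\varepsilon\}$. If $f'\ne0$, then $e+tf'/\|f'\|_2$ lies in the cone over $S_r$. Hence
$$\alpha+t\|f'\|_2\le(1+\varepsilon)\sqrt{1+t^2}\le1+2\varepsilon.$$
So $\|f'\|_2\le2\varepsilon/t$, and the projection of $e$ onto $(\ker H)^\perp$ has squared norm at least $\alpha^2/\|f\|_2^2\ge t^2/(5\varepsilon^2)$. Summing over the basis proves (i).

(ii) Take $N=pk$ independent standard Gaussian vectors $g_i\in\ell_2^n$, and let each $W_l$ be spanned by one of $p$ disjoint groups of $k$ of them. Consider the seminorm $\varphi(H)=N^{-1}\sum_i\|Hg_i\|_Y$. For a fixed contraction $H$, Gaussian concentration gives
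$$\Pr\big(\varphi(H)>\ell(Y)+3\sqrt{nm/N}\big)\le e^{-9nm/2}.$$
The unit ball of the operator norm has a $1/2$-net of size at most $5^{nm}$. So with probability greater than $0.9$,
$$\varphi(H)\le2\|H\|\big(\ell(Y)+3\sqrt{nm/N}\big)\quad\text{for every }H.$$
By the Paley–Zygmund inequality, $N^{-1}\sum_i\|g_i\|_2\ge\sqrt n/3$ with probability at least $1/8$. Fix a realization for which both events occur. Then (1) gives $\varphi(H)\ge\sqrt n/3$, and (3) completes the proof. ∎

By (i), the radius $\varepsilon\sqrt{m/n}$ obtained in [4] for $Y=\ell_2^m$ has the optimal order when $pk\ge n>5m$. By (ii), at fixed distortion the radius $\ell(Y)/\sqrt n$ cannot be improved for any $Y$ once $pk\ge nm/\ell(Y)^2$. Some restriction of this kind is necessary: for any $p$ lines, the coordinates along them map $S_{1/2}$ into $\ell_\infty^p$ with distortion at most $8/7$.
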